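\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\lit}{d_{\mathrm{LD}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\mo}{\mu_{\mathrm{open}}}
\newcommand{\ms}{\mu_{\mathrm{sealed}}}

\title{Tradeoffs between Mistakes and Running Time\\ in Online Learning of Explicit Concept Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learning of a finite concept class that is handed to the learner as a table of size $n$. If the class has Littlestone dimension $d$, the Standard Optimal Algorithm makes at most $d$ mistakes and takes time $n^{O(d)}$. Computing or approximating $d$ is known to be hard, but this leaves open whether a fast learner can come within a constant factor, or even a polynomial, of $d$ mistakes.

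We show that it cannot, assuming the non-uniform Exponential Time Hypothesis. For every $\varepsilon>0$, a learner that runs in time $n^{O(d^{1-\varepsilon})}$ can be forced to make $d^{\Omega(\log d/\log\log d)}$ mistakes. A polynomial-time learner can be forced to make $(\log n)^{1-o(1)}$ mistakes on a class of dimension $(\log n)^{o(1)}$, so the approximation ratio of the Halving algorithm is essentially optimal. The same holds for exponential weights in the agnostic setting. The bounds apply to randomized and improper learners.

The proof builds on the nested hidden cells that Attias, Hanneke and Ramaswami used against learners with an ERM oracle. We hide such cells from a learner that reads the entire class.
\end{abstract}

\section{Introduction}

In online classification, a learner sees instances one at a time, predicts a label for each, and is then told the correct one. When the labels come from a concept in a known class $\cC$, the best possible mistake bound is the Littlestone dimension $d=\lit(\cC)$, and the Standard Optimal Algorithm (SOA) attains it \cite{Lit88}. When the labels are arbitrary, the optimal regret over $T\ge d$ rounds is $\Theta(\sqrt{Td})$ \cite{ABD21}.

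This paper concerns the time needed to approach these guarantees when the class is \emph{explicit}, meaning that the learner receives the full table of concepts against instances. Let $n$ be the number of entries. The SOA repeatedly computes Littlestone dimensions and takes time $n^{O(d)}$. In polynomial time, the Halving algorithm makes at most $\log n$ mistakes. The algorithms of \cite{AAD23,KS24} only need to find consistent concepts, and make $2^{O(d)}$ mistakes. Both bounds can be far larger than $d$.

Frances and Litman \cite{FL98} proved that learning with \emph{exactly} the optimal mistake bound is as hard as computing the Littlestone dimension, which in turn is as hard as computing the VC dimension. Manurangsi and Rubinstein \cite{MR17} showed that both dimensions are hard to approximate within some constant factor. Manurangsi \cite{Man23} raised the factor to $o(\log n)$ under stronger hypotheses. However, a learner can make few mistakes without knowing how many it will make, so these results do not settle the approximate version of the problem of Frances and Litman. The PAC model shows that the distinction is real. The VC dimension is just as hard to approximate, yet explicit classes can be PAC learned in polynomial time with optimal sample complexity \cite{Han16}.

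Strong lower bounds are known when the learner cannot see the class. Attias, Hanneke and Ramaswami \cite{AHR25}, extending \cite{KS24}, showed that a learner restricted to an ERM oracle can be forced to make $\Omega(2^d)$ mistakes. Their class is a chain of nested cells. Each cell is determined by a secret real number that is disclosed only when the game reaches it, so the learner never knows on which side the chain continues. A learner that holds the table can simply read off these secrets. This leaves two questions:
\begin{itemize}
\item \emph{Is there a polynomial-time online learner for explicit classes that makes $O(d)$, or at least $\poly(d)$, mistakes?}
\item \emph{Can any polynomial-time learner substantially improve on the approximation ratio $\log n$ of the Halving algorithm?}
\end{itemize}
Appendix~\ref{app:related} discusses further related work and the origins of the tools we use.

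\subsection{Our Contribution}

We answer both questions negatively, assuming that 3-SAT has no circuits of subexponential size (Hypothesis~\ref{hyp:eth}). To our knowledge, even a polynomial-time learner with $O(d)$ mistakes had not been ruled out. Some assumption is needed, since the Littlestone dimension is computable in polynomial space.

\paragraph{Results for Online Learning (Section~\ref{sec:online}).} Table~\ref{tab:results} compares the results with the known upper bounds.
\begin{itemize}
\item A learner with running time $n^{O(d^{1-\varepsilon})}$ can be forced to make $d^{\Omega(\log d/\log\log d)}$ mistakes. Thus every polynomial mistake bound requires nearly the exponent of the SOA.
\item A polynomial-time learner can be forced to make $(\log n)^{1-o(1)}$ mistakes on a class of dimension $(\log n)^{o(1)}$. The best approximation ratio achievable in polynomial time is therefore $(\log n)^{1-o(1)}$.
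\item In the agnostic setting, on classes of the same small dimension, a polynomial-time learner can be forced to have regret $\sqrt{T(\log n)^{1-o(1)}}$.
\end{itemize}

\paragraph{Hiding a Class in a Table (Section~\ref{sec:hiding}).} We keep the chain of \cite{AHR25} and replace each secret real number by a satisfying assignment of a formula.
\begin{itemize}
\item We show how to \emph{lock} an arbitrary class with a formula. If the formula is satisfiable, the locked class contains the original one. If it is far from satisfiable, the locked class has small Littlestone dimension, whatever the original class was.
\item A chain of $a$ locked classes multiplies the number of forced mistakes by $a$. It multiplies the dimension by at most $3$, up to an additive term. Iterating this step gives all three lower bounds.
\end{itemize}

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
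\begin{tabular}{|c|c|c|c|c|}
\hline
\multicolumn{5}{|c|}{\textsc{Explicit Classes: Running Time--Regret Tradeoffs}}\\
\hline\hline
\textbf{Setting}&\textbf{Bound}&\textbf{Time}&\textbf{Mistakes/Regret}&\textbf{Reference}\\
\hline
Realizable&Upper&$n^{O(d)}$&$d$&\cite{Lit88}\\
&Upper&$\poly(n)$&$2^{O(d)}$&\cite{AAD23,KS24}\\
&Lower&$n^{O(d^{1-\varepsilon})}$&$d^{\Omega(\log d/\log\log d)}$&Theorem~\ref{thm:superpoly}\\
&Upper&$\poly(n)$&$\log n$&\cite{Lit88}\\
&Lower&$\poly(n)$&$(\log n)^{1-o(1)}$&Theorem~\ref{thm:halving}\\
\hline
Agnostic&Upper&$\poly(n)$&$O(\sqrt{T\log n})$&\cite{LW94}\\
&Lower&$\poly(n)$&$\sqrt{T(\log n)^{1-o(1)}}$&Theorem~\ref{thm:agnostic}\\
\hline
\end{tabular}
\caption{Here $n$ is the size of the table and $d$ bounds its Littlestone dimension. The lower bounds assume Hypothesis~\ref{hyp:eth}. The last two hold already for $d=(\log n)^{o(1)}$.}
\label{tab:results}
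\end{table}

\section{The Learning Model: Online Learning with an Explicit Class}\label{sec:model}

An \emph{explicit class} $\cC$ is a Boolean matrix. Its rows are the concepts, its columns form the instance space $\cX$, and its \emph{size} $n$ is the number of entries. Repeated rows and columns are allowed. The learner receives $\cC$, an upper bound $d$ on $\lit(\cC)$, and the horizon $T$. In each round $t\in[T]$:
\begin{enumerate}
\item The learner is shown $x_t\in\cX$.
\item It outputs a prediction $\hat y_t\in\{0,1\}$, possibly at random.
\item It is shown the label $y_t$, and makes a mistake if $\hat y_t\ne y_t$.
\end{enumerate}
The sequence is \emph{realizable} if some row agrees with all its labels. In the \emph{agnostic} setting the labels are arbitrary, and the \emph{regret} is the number of mistakes minus that of the best row. Running time is measured per round, with preprocessing charged to the first round. Our lower bounds use horizons $T\le n$ and sequences that are fixed in advance. Logarithms are in base $2$.

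\begin{hypothesis}[Non-Uniform Exponential Time Hypothesis]\label{hyp:eth}
There is a constant $\kappa>0$ such that, for infinitely many $N$, no Boolean circuit of size $2^{\kappa N}$ decides the satisfiability of 3-CNF formulas with at most $N$ clauses. We call these values of $N$ \emph{hard}.
\end{hypothesis}

By the sparsification lemma \cite{IPZ01}, this is equivalent to the usual formulation in terms of the number of variables.

\section{Online Learning}\label{sec:online}

We first measure mistakes in terms of the Littlestone dimension alone. The full proofs for this section are in Appendix~\ref{app:main}.

\begin{theorem}[Superpolynomial Lower Bound for Online Learning of Explicit Classes]\label{thm:superpoly}
Assume Hypothesis~\ref{hyp:eth}. For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for every randomized learner with running time $n^{O(d^{1-\varepsilon})}$. For infinitely many $d$, there are an explicit class of Littlestone dimension at most $d$ and a realizable sequence on which the learner makes at least $d^{\,c\log d/\log\log d}$ mistakes in expectation.
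\end{theorem}

\begin{proof}[Proof sketch]
Start with all labelings of $aD$ points and a uniformly random target. One application of the chain construction of Section~\ref{sec:hiding} makes the sequence of unpredictable labels $a$ times longer. It changes the dimension from $d$ to $3d+O(aD)$. After $b$ applications there are $Da^{b+1}$ unpredictable labels, and the dimension is $O(3^baD)$. The labels remain unpredictable in time $n^{O(g)}$, where $g$ is smaller than $D$ by one polylogarithmic factor per application. We take $a$ to be a small power of $D$, and $b$ of order $\log D/\log\log D$.
\end{proof}

Another choice of parameters brings the number of mistakes close to $\log n$. Put
\[
\Lambda(n)=2^{(\log\log n)^{3/4}}=(\log n)^{o(1)}.
\]

\begin{theorem}[Near-Optimality of Halving in Polynomial Time]\label{thm:halving}
Assume Hypothesis~\ref{hyp:eth}. For every randomized polynomial-time learner and infinitely many $n$, there are an explicit class of size $n$ and Littlestone dimension at most $\Lambda(n)$, and a realizable sequence, on which the learner makes at least $(\log n)/\Lambda(n)$ mistakes in expectation.
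\end{theorem}

\begin{theorem}[Lower Bound for Agnostic Online Learning in Polynomial Time]\label{thm:agnostic}
Assume Hypothesis~\ref{hyp:eth}. For every randomized polynomial-time learner there are infinitely many $n$ such that the following holds for every horizon $\log n\le T\le n$. On some explicit class of size $n$ and Littlestone dimension at most $\Lambda(n)$, and some sequence of length $T$, the expected regret is at least $\frac1{32}\sqrt{T(\log n)/\Lambda(n)}$.
\end{theorem}

As in the oracle model of \cite{AHR25}, the difficulty disappears in the transductive setting, where $x_1,\dots,x_T$ are announced in advance. The learner can then build the tree of realizable label prefixes and always predict toward the child of larger rank. This takes polynomial time and makes at most $d$ mistakes \cite{BKM97}. In our construction, the secrets are carried by the choice of future instances.

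\section{Hiding a Class in a Table}\label{sec:hiding}

From now on, $N$ is a sufficiently large hard value. Appendix~\ref{app:prelim} fixes absolute constants $K\ge2$ and $\zeta\in(0,1/8]$. It also fixes two powers of two, $M=N\operatorname{polylog}N$ and $\lambda=\operatorname{polylog}N$, which satisfy
\begin{equation}\label{eq:lambda}
\log^2M=o(\lambda),\qquad M/\lambda=o(N).
\end{equation}
Asymptotic notation refers to $N\to\infty$ and is uniform in the parameters of the construction. We write $\pi_1<\pi_2<\cdots$ for the primes.

\subsection{Locks}

\begin{definition}[Lock]
A \emph{lock} on a finite set $\cX$, of dimension $D$ and width $L$, is a family $E=(E_{x,i})_{x\in\cX,\,i\in[L]}$. Each $E_{x,i}$ is a system of at most $M$ linear equations in $D$ unknowns, with coefficients and right-hand sides in $\{0,\dots,2^M\}$. A vector \emph{fits} $x$ if it solves $E_{x,i}$ for some $i$.
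\begin{itemize}
\item The lock is \emph{open} if some $w\in\ZZ^D$, called a \emph{key}, fits every $x\in\cX$.
\item The lock is \emph{sealed} if every $w\in\QQ^D$ fits fewer than $KD$ elements of $\cX$.
\end{itemize}
\end{definition}

\begin{lemma}[Open and Sealed Locks Are Indistinguishable]\label{lem:locks}
Let $M=DH$ with integers $D\ge\lambda^2$ and $H\ge\lambda$, and let $\log|\cX|\le\zeta H$. For some $L=2^{O(H\log^2M)}$ there are distributions $\mo$ and $\ms$, supported respectively on open and on sealed locks on $\cX$ of dimension $D$ and width $L$, such that every circuit $P$ of size at most $2^{\kappa N/2}$ satisfies
\[
\Pr_{E\sim\mo}[P(E)=1]\le\Pr_{E\sim\ms}[P(E)=1]+1/M.
\]
\end{lemma}

\begin{proof}[Proof sketch]
By Chinese remaindering, an assignment to $M$ variables can be packed into $D$ integers. A few linear combinations of these integers reveal the variables of $H$ random clauses. For each $x$ we choose such combinations, and list all their possible values that satisfy the clauses. A satisfiable formula yields an open lock. A formula that is far from satisfiable yields a sealed one. The minimax theorem turns this worst-case reduction into a pair of distributions. See Appendix~\ref{app:locks}.
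\end{proof}

A key has too many bits to be part of the name of a concept, since the table would then be larger than $2^N$. Each concept therefore stores a candidate key modulo its own prime.

\begin{definition}[Locked Class]\label{def:locked}
Let $\cC$ have rows $c_1,\dots,c_m$ and column set $\cX$, and let $E$ be a lock on $\cX$ of dimension $D$ and width $L$. The class $\cC[E]$ has row set $R=\{(\alpha,v):\alpha\in[m],\ v\in\FF_{\pi_\alpha}^D\}$ and column set $\cX\times[L]$. Its entries are
\[
\cC[E]\big((\alpha,v),(x,i)\big)=c_\alpha(x)\cdot\mathbb{I}\big[v\text{ solves }E_{x,i}\text{ modulo }\pi_\alpha\big].
\]
\end{definition}

Suppose $E$ is open with key $w$, and let $i(x)$ be an index such that $w$ solves $E_{x,i(x)}$. Then the maps
\begin{equation}\label{eq:embed}
\alpha\mapsto(\alpha,\,w\bmod\pi_\alpha),\qquad x\mapsto(x,i(x))
\end{equation}
embed $\cC$ as a submatrix of $\cC[E]$. The key is needed to locate this submatrix, but not to write down $\cC[E]$.

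\begin{lemma}[Littlestone Dimension of a Locked Class]\label{lem:dim}
Let $\lambda^2\le D\le M$. For every lock $E$ of dimension $D$ we have $\lit(\cC[E])\le\lit(\cC)+5D$. If $E$ is sealed, then $\lit(\cC[E])\le(K+5)D$.
\end{lemma}

\begin{proof}[Proof sketch]
Every positive example supplies linear equations. A learner that predicts $0$ unless the equations of the current column follow from earlier ones over $\QQ$ errs in this way at most $D+1$ times. On the remaining columns the labels are those of $c_\alpha$, unless $\pi_\alpha$ divides one of a few determinants. If the lock is sealed, these columns involve fewer than $KD$ points of $\cX$. Only $\poly(M)$ primes divide the determinants, and they are handled by a weighted majority vote. See Appendix~\ref{app:dim}.
\end{proof}

\subsection{Chains of Locks}

\begin{definition}[Unpredictable Game]
A \emph{game} of length $T\ge1$ is a random triple $(\cC,c,x_{1:T})$. Here $\cC$ is an explicit class with a fixed set of at least $2^T$ rows and a fixed set of columns, $c$ is a row, and $x_1,\dots,x_T$ are columns. The labels are $y_t=\cC(c,x_t)$. The game has \emph{dimension at most $d$} if $\lit(\cC)\le d$ always holds. It is \emph{$(S,\gamma)$-unpredictable} if for every $t$ and every circuit $P$ of size at most $S$,
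\[
\Pr\big[P(\cC,x_{1:t},y_{1:t-1})=y_t\big]\le\tfrac12+\gamma.
\]
\end{definition}

\begin{lemma}[Chaining]\label{lem:chain}
Let $D,H,\cX,L$ be as in Lemma~\ref{lem:locks}, and let $a\ge2$ and $S\le2^{\kappa N/2}$. Suppose there is an $(S,\gamma)$-unpredictable game with $m$ rows, column set $\cX$, length $T$ and dimension at most $d$. Then there is a game of length $aT$ with the following properties, where $C_1=3(K+7)$ and $C_2$ is an absolute constant.
\begin{enumerate}
\item It has $m'\le m^{3aD}$ rows and at most $m'|\cX|L$ columns.
\item It has dimension at most $3d+C_1aD$.
\item It is $\big(S-(n'M)^{C_2},\,\gamma+a/M\big)$-unpredictable, where $n'$ is the size of its class.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch]
The new concepts are the leaves of a tree of depth $a$. Each internal node holds a locked copy of an old class, and its children are the rows of that copy. The nodes on the path to the target play the role of the nested cells of \cite{AHR25}, and they receive open locks. All other nodes receive sealed locks. A fast learner cannot tell below which child the chain continues, so it faces the old game $a$ times. On the other hand, a concept that has left the chain meets only sealed locks. Hence the new class is a union of $a$ classes of dimension $d+O(aD)$. See Appendix~\ref{app:chain}.
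\end{proof}

Iterating the lemma gives the construction behind all the results of Section~\ref{sec:online}.

\begin{theorem}[Long Unpredictable Games of Small Dimension]\label{thm:game}
Let $a\ge2$ and $b\ge1$ be integers, let $g\ge1$ be a power of two, and put $D=g\lambda^{b+1}$. Suppose that $(3aD)^{b+2}\le M$. Then there is a $(2^{\kappa N/3},1/8)$-unpredictable game of length $T=Da^{b+1}$ and dimension at most $C_13^baD$, whose class has size $n$ with
\[
T\le\log n\le M/(g\lambda).
\]
\end{theorem}

\section{Discussion}\label{sec:discussion}

We have shown that full knowledge of the class does not allow a fast learner to approach the Littlestone dimension. In terms of $n$, the bounds are tight up to a factor $(\log n)^{o(1)}$. In terms of $d$, they exclude every polynomial but do not determine the rate. This suggests three open problems:
\begin{itemize}
\item \emph{Is a mistake bound quasi-polynomial in $d$ achievable in polynomial time?} Our locks have width larger than $|\cX|$, which is what limits the number of iterations.
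\item \emph{Is a polynomial mistake bound achievable in time $f(d)\poly(n)$ for some function $f$?} In our classes $n$ is bounded by a function of $d$, so they say nothing about this.
\item \emph{Does the uniform Exponential Time Hypothesis suffice?} Our reduction receives the other locks, and the keys of the earlier ones, as advice.
\end{itemize}

\begin{thebibliography}{AAD$^+$23}\small
\bibitem[AAD$^+$23]{AAD23} A. Assos, I. Attias, Y. Dagan, C. Daskalakis, and M. Fishelson. Online learning and solving infinite games with an ERM oracle. \emph{COLT}, 2023.
\bibitem[ABD$^+$21]{ABD21} N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. \emph{STOC}, 2021.
\bibitem[AHR25]{AHR25} I. Attias, S. Hanneke, and A. Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. \emph{NeurIPS}, 2025. arXiv:2506.00135.
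\bibitem[AHR26]{AHR26} I. Attias, S. Hanneke, and A. Ramaswami. Regret--oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.
\bibitem[ARW17]{ARW17} A. Abboud, A. Rubinstein, and R. Williams. Distributed PCP theorems for hardness of approximation in P. \emph{FOCS}, 2017.
\bibitem[AW09]{AW09} S. Aaronson and A. Wigderson. Algebrization: A new barrier in complexity theory. \emph{ACM Trans. Comput. Theory}, 1(1), 2009.
\bibitem[BKM97]{BKM97} S. Ben-David, E. Kushilevitz, and Y. Mansour. Online learning versus offline learning. \emph{Machine Learning}, 29, 1997.
\bibitem[Blu94]{Blu94} A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. \emph{SIAM J. Comput.}, 23(5), 1994.
\bibitem[Che18]{Che18} L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. \emph{CCC}, 2018.
\bibitem[Din07]{Din07} I. Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 54(3), 2007.
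\bibitem[FGL$^+$96]{FGL96} U. Feige, S. Goldwasser, L. Lov\'asz, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. \emph{J. ACM}, 43(2), 1996.
\bibitem[FL98]{FL98} M. Frances and A. Litman. Optimal mistake bound learning is hard. \emph{Inf. Comput.}, 144(1), 1998.
\bibitem[GGSW13]{GGSW13} S. Garg, C. Gentry, A. Sahai, and B. Waters. Witness encryption and its applications. \emph{STOC}, 2013.
\bibitem[Han16]{Han16} S. Hanneke. The optimal sample complexity of PAC learning. \emph{JMLR}, 17, 2016.
\bibitem[HB23]{HB23} N. Hasrati and S. Ben-David. On computable online learning. \emph{ALT}, 2023.
\bibitem[HK16]{HK16} E. Hazan and T. Koren. The computational power of optimization in online learning. \emph{STOC}, 2016.
\bibitem[Imp95]{Imp95} R. Impagliazzo. Hard-core distributions for somewhat hard problems. \emph{FOCS}, 1995.
\bibitem[IPZ01]{IPZ01} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{JCSS}, 63(4), 2001.
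\bibitem[KS24]{KS24} A. Kozachinskiy and T. Steifer. Simple online learning with consistent oracle. \emph{COLT}, 2024.
\bibitem[Lit88]{Lit88} N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.
\bibitem[LW94]{LW94} N. Littlestone and M. Warmuth. The weighted majority algorithm. \emph{Inf. Comput.}, 108(2), 1994.
\bibitem[LY94]{LY94} R. Lipton and N. Young. Simple strategies for large zero-sum games with applications to complexity theory. \emph{STOC}, 1994.
\bibitem[Man23]{Man23} P. Manurangsi. Improved inapproximability of VC dimension and Littlestone's dimension via (unbalanced) biclique. \emph{ITCS}, 2023.
\bibitem[MR17]{MR17} P. Manurangsi and A. Rubinstein. Inapproximability of VC dimension and Littlestone's dimension. \emph{COLT}, 2017.
\bibitem[PY91]{PY91} C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. \emph{JCSS}, 43(3), 1991.
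\bibitem[Wu26]{Wu26} C. Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.
\bibitem[Zuc96]{Zuc96} D. Zuckerman. On unapproximable versions of NP-complete problems. \emph{SIAM J. Comput.}, 25(6), 1996.
\end{thebibliography}

\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Oracle Lower Bounds.} Lower bounds for online learning with an optimization or consistency oracle appear in \cite{HK16,KS24,AHR25,AHR26}. Wu \cite{Wu26} recently showed that polynomially many ERM calls cannot match Halving in the transductive setting. His proof iterates a composition in which mistakes add up while the size of the class grows slowly, and our iteration has the same outline. In these results the learner is kept from seeing the class. Here it sees every concept and can run Halving.

\paragraph{Succinct and Infinite Classes.} Blum \cite{Blu94} used one-way functions to construct a class that is efficiently PAC learnable but not efficiently learnable online. That class also releases its secrets one at a time. Its table has superpolynomial size, and a learner with time to read the table learns it easily. Hasrati and Ben-David \cite{HB23} showed that optimal online learning of an infinite class can be uncomputable.

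\paragraph{Origins of the Tools.} Manurangsi \cite{Man23} bounds the Littlestone dimension of a class by supporting it on a graph without large bicliques, and Definition~\ref{def:locked} masks a class in a similar spirit. Listing the accepting views of randomly sampled tests goes back to \cite{FGL96,Zuc96}. Checking a partial assignment against a short fingerprint adapts the protocol of \cite{AW09}, as used in distributed PCPs \cite{ARW17}. Chinese remaindering serves a related purpose in \cite{Che18}. The minimax argument for hard distributions is from \cite{LY94,Imp95}. Locking is loosely analogous to witness encryption \cite{GGSW13}, although we use no cryptographic assumption.

\section{Preliminaries}\label{app:prelim}

\begin{definition}[Littlestone Dimension \cite{Lit88}]
Consider a complete binary tree whose internal nodes are labeled by instances, and in which the two edges leaving each node are labeled $0$ and $1$. The tree is \emph{shattered} by $\cC$ if every root-to-leaf path spells a realizable sequence. The largest depth of a shattered tree is $\lit(\cC)$.
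\end{definition}

\begin{fact}[\cite{Lit88}]\label{fact:soa}
The least worst-case number of mistakes of a deterministic learner on sequences realizable by $\cC$ equals $\lit(\cC)$, and the SOA attains it.
\end{fact}

We bound dimensions by exhibiting learners. These learners need not be efficient, and may depend on how the class was generated.

\begin{fact}[Weighted Majority \cite{LW94}]\label{fact:wm}
Given $k$ deterministic learners, there is a deterministic learner that makes at most $3(q+\log k)$ mistakes on every sequence on which one of them makes at most $q$ mistakes.
\end{fact}

\begin{fact}[Quasi-Linear PCP \cite{Din07}, with Degree Reduction \cite{PY91}]\label{fact:pcp}
There are constants $c_0\ge1$, $\delta_0\in(0,1)$ and $\Delta\ge1$, and a polynomial-time reduction, with the following properties. It maps a 3-CNF formula with at most $N$ clauses to one with at most $N\log^{c_0}N$ clauses, in which each variable occurs in at most $\Delta$ clauses. Satisfiable inputs give satisfiable outputs. If the input is unsatisfiable, every assignment violates at least a $\delta_0$ fraction of the output clauses.
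\end{fact}

\paragraph{Parameters.} Let $M$ be the least power of two that is at least $3N\log^{c_0}N$. Let $\lambda$ be the least power of two that is at least $\log^{c_0+3}M$. Then \eqref{eq:lambda} holds. Put
\[
\delta=\delta_0/6,\qquad K=\lceil12/\delta\rceil,\qquad\theta=\delta/(2\Delta),\qquad\zeta=\theta/4.
\]
Take disjoint copies of the output of Fact~\ref{fact:pcp} until there are between $M/6$ and $M/3$ clauses. Then add unused variables, and clauses that are always true and contain no variable. The result has exactly $M$ variables and $M$ clauses, and each variable occurs in at most $\Delta$ clauses. It is satisfiable if the input is. Otherwise it is \emph{far}, meaning that every assignment violates at least $\delta M$ clauses.

We also use the bound $\pi_k\le k^2$ for $k\ge2$.

\section{Locks: Indistinguishability}\label{app:locks}

\begin{proof}[Proof of Lemma~\ref{lem:locks}]
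We give a randomized reduction from formulas to locks, and then extract the two distributions.

\paragraph{The reduction.} Let $\varphi$ be a formula normalized as in Appendix~\ref{app:prelim}. Index its variables by $(j,h)\in[D]\times[H]$, and call $[D]\times\{h\}$ \emph{block $h$}. At most $\Delta D$ clauses meet any block. Let $Q=\pi_1\cdots\pi_H$ and $\ell=3\log M$. Independently for each $x\in\cX$, do the following.
\begin{enumerate}
\item Draw a list $\Gamma_x$ of $H$ independent uniform clauses, conditioned on each block being met by fewer than $\log M$ of them. Let $V_x$ be the set of their variables. Each block contains at most $\ell$ members of $V_x$.
\item For each $h\in[H]$, draw $u_{x,h}\in\FF_{\pi_h}^D$ uniformly and independently.
\item Use the Chinese remainder theorem to define $A_x\in\{0,\dots,Q-1\}^{(\ell+1)\times D}$ as follows. Modulo $\pi_h$, its first $\ell$ rows are the unit vectors $e_j$ with $(j,h)\in V_x$, padded with zero rows, and its last row is $u_{x,h}$.
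\item Consider each $p\in\{0,\dots,DQ^2\}^{\ell+1}$. If $(j,h)\in V_x$ was given row $i$ in step 3, we say that $p$ \emph{claims} the value $p_i\bmod\pi_h$ for $(j,h)$. Call $p$ \emph{admissible} if all claimed values lie in $\{0,1\}$ and satisfy every clause of $\Gamma_x$. Let $E_{x,p}$ be the system $A_xw=p$ if $p$ is admissible, and the equation $0=1$ otherwise.
\end{enumerate}
We have $\log Q\le2H\log M$. So the width is $L=(DQ^2+1)^{\ell+1}=2^{O(H\log^2M)}$. Since $H\le M/\lambda^2$, all coefficients and right-hand sides are at most $2^M$.

Before conditioning, a given block is met by at least $k=\log M$ of the $H$ clauses with probability at most $\binom Hk(\Delta/H)^k\le\Delta^k/k!=o(1/M)$. Hence the event in step 1 has probability at least $1/2$. By rejection sampling, the lock can be generated up to statistical error $o(1)$ in time $\poly(|\cX|,L,M)$. By \eqref{eq:lambda} this is $2^{o(N)}$.

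\paragraph{Satisfiable formulas give open locks.} Let $\sigma$ satisfy $\varphi$. Choose $w_j\in\{0,\dots,Q-1\}$ with $w_j\equiv\sigma(j,h)\pmod{\pi_h}$ for all $h$. For each $x$, the vector $p=A_xw$ has entries in $\{0,\dots,DQ^2\}$ and claims exactly the values of $\sigma$. It is therefore admissible, and $w$ is a key.

\paragraph{Far formulas give sealed locks.} Let $\varphi$ be far, and put $\tau=KD$. For an assignment $\sigma$ and a set $B$ of fewer than $\theta H$ blocks, let $U(\sigma,B)$ be the set of clauses that $\sigma$ violates and that meet no block of $B$. Then
\[
|U(\sigma,B)|\ge\delta M-\theta H\Delta D=\delta M/2.
\]
We claim that with probability $1-o(1)$, every $I\subseteq\cX$ of size $\tau$ has the following two properties.
\begin{enumerate}
\item[(a)] There are fewer than $\theta H$ blocks $h$ for which $\{u_{x,h}:x\in I\}$ fails to span $\FF_{\pi_h}^D$.
\item[(b)] For every pair $(\sigma,B)$ as above, some $\Gamma_x$ with $x\in I$ contains a clause of $U(\sigma,B)$.
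\end{enumerate}
There are at most $2^{\zeta H\tau}$ sets $I$. For fixed $I$ and $h$, failure to span means that some nonzero vector is orthogonal to all $\tau$ vectors. This has probability at most $\pi_h^{D-\tau}\le2^{-\tau/2}$, independently over $h$. So (a) fails for some $I$ with probability at most
\[
2^{\zeta H\tau}\cdot2^H\cdot2^{-\theta H\tau/2}=2^{H(1-\theta\tau/4)}=o(1).
\]
For (b), a given $\Gamma_x$ avoids $U(\sigma,B)$ with probability at most $2e^{-\delta H/2}\le2^{-\delta H/2}$. The factor $2$ accounts for the conditioning. There are at most $2^{2M}$ pairs $(\sigma,B)$. Since $\zeta\le\delta/4$ and $H\tau=KM$, property (b) fails for some $I$ with probability at most
\[
2^{2M}\cdot2^{\zeta H\tau}\cdot2^{-\delta H\tau/2}\le2^{2M-\delta KM/4}\le2^{-M}.
\]
This proves the claim.

Assume (a) and (b), and suppose some $w\in\QQ^D$ fits all members of a set $I$ of size $\tau$. Thus $A_xw=p_x$ with $p_x$ admissible, for each $x\in I$. Let $B$ be the set of non-spanning blocks in (a), and let $h\notin B$. Among the last rows of the matrices $A_x$, $x\in I$, there are $D$ whose determinant is not divisible by $\pi_h$. By Cramer's rule, the denominators of $w$ are prime to $\pi_h$. So $w\bmod\pi_h$ is defined, and it satisfies all these systems modulo $\pi_h$. In particular, whenever some $p_x$ with $x\in I$ claims a value for $(j,h)$, that value is $w_j\bmod\pi_h$.

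The claims on variables outside the blocks of $B$ are therefore consistent with each other. Extend them to an assignment $\sigma$. By admissibility, $\sigma$ satisfies every clause of every $\Gamma_x$, $x\in I$, that meets no block of $B$. This contradicts (b), so the lock is sealed.

\paragraph{The two distributions.} Locks with the given parameters are encoded by strings of a fixed length $\nu=2^{o(N)}$. Both open and sealed locks exist. Suppose the lemma is false. Consider the finite zero-sum game in which one player picks an open lock $E$ and a sealed lock $F$, the other picks a circuit $P$ of size at most $2^{\kappa N/2}$, and the payoff is $P(E)-P(F)$. The expected payoff depends only on the marginals of $E$ and $F$, so the value of the game exceeds $1/M$.

By the minimax theorem there is a distribution over circuits whose acceptance probability on every open lock exceeds that on every sealed lock by more than $1/M$. Sample $O(\nu M^2)$ circuits from it, and compare the number that accept with a suitable threshold. By Hoeffding's inequality and a union bound over the $2^\nu$ inputs, some sample accepts all open locks and rejects all sealed ones. This is a circuit of size $2^{\kappa N/2+o(N)}$.

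Compose it with Fact~\ref{fact:pcp} and the reduction above. The result decides satisfiability of formulas with at most $N$ clauses, with error probability $o(1)$. Take the majority of $\poly(N)$ independent runs, and fix random bits that are correct for all inputs. This gives a deterministic circuit of size $2^{\kappa N/2+o(N)}$, contradicting the hardness of $N$.
\end{proof}

\section{Locks: Littlestone Dimension}\label{app:dim}

\begin{proof}[Proof of Lemma~\ref{lem:dim}]
Identify the equation $\langle z,w\rangle=p$ with the vector $(z,p)\in\ZZ^{D+1}$. Let $(\alpha,v)$ be the target row. Say that an equation \emph{holds} if $v$ satisfies it modulo $\pi_\alpha$, that is, if it is orthogonal to $(v,-1)$ modulo $\pi_\alpha$. All equations of a column with label $1$ hold.

\paragraph{A learner that knows $\alpha$.} On column $(x,i)$, the learner $\mathcal B_\alpha$ predicts $1$ exactly when two conditions are met. First, $c_\alpha(x)=1$. Second, every equation of $E_{x,i}$ lies in the $\FF_{\pi_\alpha}$-span of the equations of earlier columns with label $1$. Such a prediction is always correct. Each mistake enlarges the span, which stays inside a hyperplane of $\FF_{\pi_\alpha}^{D+1}$. So $\mathcal B_\alpha$ makes at most $D$ mistakes.

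\paragraph{The general learner.} We prove the two bounds together, using an \emph{inner learner} on $\cX$ and a budget $q$. For the first bound, the inner learner is the SOA for $\cC$ and $q=\lit(\cC)$. It predicts $0$ if its history is not realizable. For the second bound, the inner learner repeats the last label it saw for $x$, predicts $0$ on a new $x$, and $q=KD$.

In the first phase, the learner keeps a list $G$ of equations that are linearly independent over $\QQ$. Initially $G$ is empty. Call a column $(x,i)$ \emph{implied} if all equations of $E_{x,i}$ lie in the $\QQ$-span of the current $G$.
\begin{itemize}
\item On a column that is not implied, predict $0$. After a mistake, append to $G$ one equation of this column that lies outside the span. There are at most $D+1$ such mistakes, and every equation in $G$ holds.
\item On an implied column $(x,i)$, predict as the inner learner does on $x$, and pass the label to it.
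\end{itemize}
The phase ends if the inner learner makes its $(q+1)$-st mistake.

Suppose it ends. For each of the at most $D+1$ nonempty values taken by $G$, fix a nonzero $|G|\times|G|$ minor $\rho_G$ of the matrix with rows $G$. Then $|\rho_G|\le(D+1)!\,2^{M(D+1)}\le2^{4M^2}$. Call an index $\alpha'$ \emph{exceptional} if $\pi_{\alpha'}$ divides one of these minors. The learner knows the exceptional indices, and there are at most $8M^3$ of them.

We claim that $\alpha$ is exceptional. Suppose not. Let $e$ be an integer vector in the $\QQ$-span of some value of $G$. If $G$ is empty, then $e=0$. Otherwise, by Cramer's rule, $\rho_Ge$ is an integer combination of members of $G$, and $\rho_G$ is invertible modulo $\pi_\alpha$. In both cases $e$ holds. Consequently every implied column $(x,i)$ had label $c_\alpha(x)$.

In the setting of the first bound, the SOA then made at most $q$ mistakes, a contradiction. In the setting of the second, the equation $0=1$ does not hold, so it is not in the span of the final $G$. Hence the final $G$ has a solution $w\in\QQ^D$. This $w$ fits every $x$ that was passed to the inner learner. Since the lock is sealed, there are fewer than $KD$ such $x$. The inner learner errs at most once on each, which is again a contradiction.

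In the second phase, apply Fact~\ref{fact:wm} to fresh copies of $\mathcal B_{\alpha'}$ for all exceptional $\alpha'$. The total number of mistakes is at most
\[
(D+1)+(q+1)+3\big(D+\log(8M^3)\big)\le q+5D,
\]
because $D\ge\lambda^2$. Fact~\ref{fact:soa} gives both bounds.
\end{proof}

\section{Chains of Locks}\label{app:chain}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $R$ be the row set in Definition~\ref{def:locked}. It depends only on $m$ and $D$. For $j\in[a]$, a \emph{node of level $j$} is a sequence $u\in R^{j-1}$. For every open lock, fix a key and an embedding \eqref{eq:embed}.

\paragraph{The game.} Draw the following objects independently:
\begin{itemize}
\item triples $(\cC_j,c^j,x^j_{1:T})$ from the given game, for $j\in[a]$;
\item locks $E_j\sim\mo$, for $j\in[a]$;
\item a lock $F_u\sim\ms$ for every node $u$.
\end{itemize}
Let $r_j\in R$ and $\tilde x^j_t\in\cX\times[L]$ be the images of $c^j$ and $x^j_t$ under the embedding of $E_j$. The \emph{chain} consists of the nodes $u_j=(r_1,\dots,r_{j-1})$ for $j\in[a]$. For a node $u$ of level $j$, put
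\[
W_u=\begin{cases}\cC_j[E_j]&\text{if }u=u_j,\\ \cC_j[F_u]&\text{otherwise.}\end{cases}
\]
The new class $\cC'$ has row set $R^a$. It has a column $(u,z)$ for each node $u$ and each $z\in\cX\times[L]$. For $u$ of level $j$,
\[
\cC'\big(s,(u,z)\big)=\begin{cases}W_u(s_j,z)&\text{if }(s_1,\dots,s_{j-1})=u,\\0&\text{otherwise.}\end{cases}
\]
The target is $(r_1,\dots,r_a)$. The sequence consists of $a$ stages, and stage $j$ presents $(u_j,\tilde x^j_1),\dots,(u_j,\tilde x^j_T)$. By \eqref{eq:embed}, its labels are the labels $y^j_{1:T}$ of the $j$-th triple.

\paragraph{Size.} Since $m\ge2$, we have $m\le|R|\le m\cdot m^{2D}\le m^{3D}$. So $m'=|R|^a$ lies between $2^{aT}$ and $m^{3aD}$. There are at most $m'$ nodes, which gives the bound on the number of columns.

\paragraph{Dimension.} Partition the rows into $a$ parts. For $j<a$, part $j$ consists of the rows $s$ that extend $u_j$ and have $s_j\ne r_j$. Part $a$ consists of the rows that extend $u_a$.

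We describe a learner for an unknown row $s$ in part $j$. It keeps a node $u$ that is known to be a prefix of $s$, starting with $u=u_j$. The labels of columns that belong to proper prefixes of $u$ are determined by $u$, so it predicts these correctly. On the columns of $u$ it runs the SOA for $W_u$. On all other columns it predicts $0$. A mistake of the last kind, at a node $u'$, shows that $u'$ is a longer prefix of $s$. The learner then moves to $u'$ and starts a new SOA.

There are at most $a-1$ moves. Every node reached by a move is off the chain, so it carries a sealed lock. By Lemma~\ref{lem:dim}, the number of mistakes is at most
\[
(d+5D)+(a-1)\big(1+(K+5)D\big)\le d+(K+6)aD.
\]
Combining the $a$ learners by Fact~\ref{fact:wm} gives
\[
\lit(\cC')\le3\big(d+(K+6)aD+\log a\big)\le3d+C_1aD.
\]

\paragraph{Unpredictability.} The table $\cC'$ can be computed in time polynomial in $n'M$ from the tables $\cC_j$ and the locks placed at the nodes. No key is needed for this. Given the embeddings as lookup tables, instances can be translated within a similar bound. Choose $C_2$ so that circuits of size $(n'M)^{C_2}$ suffice for these tasks together.

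Fix round $t$ of stage $j$, and a predictor $P$ of size at most $S-(n'M)^{C_2}$. For $j\le k\le a$, define \emph{experiment $k$} as follows. The instances and labels up to the chosen round are those of the game. The table is built with $E_i$ at node $u_i$ for $i\le k$, and with $F_u$ at every other node $u$. Let $p_k$ be the probability that $P$ outputs $y^j_t$ in experiment $k$. Experiment $a$ is the actual game.

Let $k>j$. Condition on all the triples and on $E_1,\dots,E_{k-1}$. This fixes $u_1,\dots,u_k$, the history shown to $P$, and $y^j_t$. Condition also on $F_u$ for all $u\ne u_k$. The success of $P$ is now a function of the lock placed at $u_k$. It is the same function in experiments $k$ and $k-1$, and it is computed by a circuit of size at most $S\le2^{\kappa N/2}$. Under the conditioning, this lock has law $\mo$ in experiment $k$ and law $\ms$ in experiment $k-1$. Lemma~\ref{lem:locks} and averaging give $p_k\le p_{k-1}+1/M$.

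In experiment $j$, condition on everything except the $j$-th triple. The nodes $u_1,\dots,u_j$ do not depend on that triple, so the lock at every node is fixed. The table is then a function of $\cC_j$ alone. The history is a function of $x^j_{1:t}$ and $y^j_{1:t-1}$. So $P$ yields a circuit of size at most $S$ that predicts $y^j_t$ in the given game, and $p_j\le1/2+\gamma$. Altogether, $p_a\le1/2+\gamma+a/M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
For $k\in[b]$, let $D_k=g\lambda^{b+2-k}$ and $H_k=M/D_k$. These are powers of two. They satisfy $\lambda^2\le D_k\le D$ and $H_{k+1}=\lambda H_k$. The assumption on $M$ gives $H_1\ge(3aD)^{b+1}\ge\lambda^2$.

Game $0$ consists of all labelings of $aD$ points, a uniformly random row, and the points in order. It has dimension $aD$ and is $(2^{\kappa N/2},0)$-unpredictable. Obtain game $k$ from game $k-1$ by Lemma~\ref{lem:chain} with parameters $D_k$, $H_k$ and $a$. Write $m_k$ for its number of rows and $\cX_k$ for its column set.

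We check by induction that $\log|\cX_{k-1}|\le\zeta H_k$, so that the lemma applies. For $k=1$ we have $\log|\cX_0|\le\log M\le\zeta H_1$. If the lemma applies up to step $k$, then
\[
\log m_k\le aD(3aD)^k\le H_1,
\]
and by \eqref{eq:lambda},
\[
\log|\cX_k|\le H_1+\zeta H_k+O(H_k\log^2M)\le\zeta\lambda H_k.
\]
This completes the induction. It also shows that each of the classes has size at most $2^{\lambda H_b}=2^{M/(g\lambda)}$.

Game $b$ has length $T=Da^{b+1}$, and $\log n\ge T$ because it has at least $2^T$ rows. Its dimension is at most
\[
3^baD+C_1aD\,(3^b-1)/2\le C_13^baD.
\]
The total loss in circuit size is at most $b\,(2^{M/\lambda}M)^{C_2}=2^{o(N)}$. The total advantage is $ab/M\le1/8$. Hence game $b$ is $(2^{\kappa N/3},1/8)$-unpredictable.
\end{proof}

\section{Online Learning: Lower Bounds for the Realizable and Agnostic Settings}\label{app:main}

Consider the game of Theorem~\ref{thm:game}, and a learner that takes time $n^{O(g)}$ per round on its classes. Fix the learner's random bits and cut it off at this time bound. Its first $n$ rounds can then be simulated by a circuit of size $n^{O(g)}=2^{O(M/\lambda)}=2^{o(N)}$. So each of its predictions is wrong with probability at least $3/8$. By averaging over the game:
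\begin{equation}\label{eq:mistakes}
\text{some fixed class and realizable sequence force at least $3T/8$ expected mistakes.}
\end{equation}
It remains to choose the parameters.

\subsection{The Realizable Case}

\begin{proof}[Proof of Theorem~\ref{thm:superpoly}]
Let $q=\lceil3/\varepsilon\rceil$. Take $a=\lambda^{b+1}$ and $g=a^q$, so that $D=a^{q+1}$. Let $b$ be the largest integer for which $(3aD)^{b+2}\le M$. Since $\log\lambda=\Theta(\log\log M)$,
\[
b=\Theta_\varepsilon\Big(\sqrt{\log M/\log\log M}\Big).
\]
Put $d=a^{q+3}$. The game has dimension at most $C_13^ba^{q+2}\le d$. Also $(q+3)(1-\varepsilon)\le q$, so $d^{1-\varepsilon}\le g$ and \eqref{eq:mistakes} applies. It gives at least
\[
\tfrac38Da^{b+1}\ge a^{b+1}=d^{(b+1)/(q+3)}
\]
expected mistakes. Finally, $\log d=\Theta_\varepsilon(b\log\log M)$ and $\log\log d=\Theta(\log\log M)$. Hence $b=\Theta_\varepsilon(\log d/\log\log d)$. As $N$ ranges over the hard values, $d$ tends to infinity.
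\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halving}]
Take $g=1$ and $b=\lfloor(\log M)^{1/3}\rfloor$, so that $D=\lambda^{b+1}$. Let $a=\lfloor M^{1/(b+2)}/(3D)\rfloor$. Since $\log D=O(b\log\log M)=o\big((\log M)/b\big)$, we have $a\ge M^{1/(b+2)}/(6D)\ge2$. So Theorem~\ref{thm:game} applies.

Put $\xi=(\log M)^{2/3}\log\log M$. The dimension of the game is at most $C_13^bM^{1/(b+2)}=2^{O(\xi)}$. Its length satisfies
\[
T\ge a^{b+1}\ge\frac{M^{1-1/(b+2)}}{(6D)^{b+1}}=M\,2^{-O(\xi)}.
\]
From $T\le\log n\le M$ we get $\log\log n=(1-o(1))\log M$. Therefore $\xi=o\big((\log\log n)^{3/4}\big)$. For large $N$ the dimension is thus at most $\Lambda(n)$, and $3T/8\ge(\log n)/\Lambda(n)$. Now apply \eqref{eq:mistakes}.
\end{proof}

\subsection{The Agnostic Case}

As in \cite{AHR25}, we repeat each instance many times. The labels now carry a small bias toward the target.

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
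Use the game from the previous proof, and denote its length by $T_0$. Then $(\log n)/\Lambda(n)\le T_0\le\log n\le T$. Split the $T$ rounds into $T_0$ consecutive phases, each of length at most $s=\lceil T/T_0\rceil\le2T/T_0$. Put $\beta=1/(8\sqrt{2s})$. In every round of phase $k$, present the $k$-th instance $x_k$ of the game. Independently in each round, give it the label $y_k$ with probability $1/2+\beta$, and $1-y_k$ otherwise.

Fix a round of phase $k$, and let $\hat y$ be the prediction in that round. Conditionally on the triple, each label has Kullback--Leibler divergence at most $4\beta^2$ nats from a fair coin. By Pinsker's inequality, replacing the earlier labels of phase $k$ by fair coins changes the probability of any event by at most $\beta\sqrt{2s}=1/8$.

After this replacement, $\hat y$ is computed from $(\cC,x_{1:k},y_{1:k-1})$ and independent randomness. For each value of that randomness, it is computed by a circuit of size $\poly(n)=2^{o(N)}$. So it equals $y_k$ with probability at most $5/8$. In the actual interaction, therefore, $\Pr[\hat y\ne y_k]\ge1/4$.

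The learner's expected loss in this round exceeds that of the target row by $2\beta\Pr[\hat y\ne y_k]\ge\beta/2$. Summing over the rounds, the expected regret is at least
\[
\frac{\beta T}2=\frac{T}{16\sqrt{2s}}\ge\frac{\sqrt{TT_0}}{32}\ge\frac1{32}\sqrt{\frac{T\log n}{\Lambda(n)}}.
\]
Averaging over the triple and the label noise yields a fixed class and a fixed sequence.
\end{proof}

\end{document}
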